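# A Short Proof of Consistency for Model Selection by Wald Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakurai, Fujikoshi and Yamada (2024) select the variables whose Wald statistics exceed $n^{1/4}$ in absolute value. Their main theorem states that this rule is consistent for $k=O(n^a)$ variables, $a<1/2$, under assumptions A0–A5. We give a proof in which one application of Chebyshev's inequality replaces their three separate tail estimates. It yields the same range of $k$, the same error rate and the same recovery of signs, and it does not use their tail assumption A3. The original proof relies tacitly on uniformity over the coefficients, separation of the non-zero coefficients from zero, and a bound on the statistics of the zero coefficients. We assume these three conditions explicitly, the last two in weaker forms, and show that the theorem is false if any one is omitted.

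*AMS 2000 Subject Classification:* primary 62F07; secondary 62J12

*Key Words and Phrases:* Chebyshev's inequality, Consistency, Generalized linear model, KOO method, Wald statistic.

## 1. Introduction

This paper concerns the consistency of variable selection in generalized linear models and Cox proportional hazards models. A knock-one-out (KOO) method judges each variable by one statistic and so avoids a search over all submodels; see Nishii et al. (1988) and Bai et al. (2023). Sakurai, Fujikoshi and Yamada (2024), referred to below as SFY, use the Wald statistics of the full model with the threshold $n^{1/4}$. Their Theorem 3.1 asserts consistency, and their Theorem 6.1 extends it to general parameters and their signs.

Selection by individual tests with critical values depending on $n$ goes back at least to Bauer and Hackl (1985) and Bauer et al. (1988), for a fixed number of parameters. Bunea et al. (2006) treat linear regression of growing dimension. Zhang et al. (2008, Theorem 2.7) obtain sign consistency of hard thresholding, but they assume a simultaneous bound on all estimation errors. Here only coordinatewise information is available, and the simultaneous statement is what has to be proved.

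The only earlier proof of the theorem known to us is that of SFY. It bounds the errors for negative, positive and zero coefficients separately. The first two bounds come from an assumed tail rate, A3, and the third from Chebyshev's inequality.

We keep their union bound and their passage from estimated to exact standard errors. The change is to centre each standardized estimator at *its own mean*. After division by the threshold, its variance is exactly $n^{-1/2}$, whatever the coefficient. Convergence in probability, with no rate, then locates the mean, and one inequality bounds every kind of error. Locating a mean in this way is a classical device, familiar from comparisons of means and medians.

The merits and the limitation of the argument are these.

- Advantage 1: One tail estimate serves all coefficients, and no auxiliary lemma is needed.
- Advantage 2: Assumption A3 is not used.
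- Advantage 3: No moment of the Wald statistic is needed. The Chebyshev step of SFY presupposes a second-moment bound that A0–A5 do not supply.
- Limitation: Read word for word, A0–A5 do not imply consistency, so no proof can cover that reading. We prove the theorem with the tacit conditions of the original proof made explicit, as R1–R3 below.

Section 2 fixes the notation. Section 3 states the theorem and examines its conditions, Section 4 gives the general form, and Section 5 concludes. All proofs are in the Appendix. The proof of consistency, in Appendix A.1, does not depend on the other two.

## 2. Notations and Preliminaries

Let $n$ be the sample size and $\beta_1,\dots,\beta_k$ the coefficients of the full model. Write $\hat\beta_i$ for the maximum likelihood estimator (MLE), $\sigma_i^2=\mathrm{Var}(\hat\beta_i)\in(0,\infty)$ for its variance, and $\hat\sigma_i^2>0$ for an estimator of that variance. Dependence on $n$ is suppressed. Put

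$$
T_i=\hat\beta_i/\hat\sigma_i,\qquad d=n^{1/4}.
$$

The true and the selected model are

$$
\boldsymbol j_*=\{i:\beta_i\ne0\},\qquad \hat{\boldsymbol j}=\{i:|T_i|>d\}.
$$

A selected coefficient is given the sign of $T_i$. The rule is *consistent* if $P(\hat{\boldsymbol j}=\boldsymbol j_*)\to1$.

## 3. Main result

The assumptions of SFY are the following.

- **A0** The full model contains the true model.
- **A1** $n\to\infty$ and $k=O(n^a)$, where $0\le a<1/2$.
- **A2** $\hat\beta_i=\beta_i+O_p(n^{-1/2})$.
- **A3** $P(|\hat\beta_i-\beta_i|\ge\varepsilon)=O(n^{-1/2})$ for each $\varepsilon>0$.
- **A4** $\sigma_i^2=O(n^{-1})$.
- **A5** $P(T_i\ge x)=P(\hat\beta_i/\sigma_i\ge x)+O(n^{-1/2})$.

We read them together with three conditions.

- **R1** (Uniformity) The order statements are uniform in $i\le k$, and A5 applies at $x=td$ for each fixed real $t$.
- **R2** (Separation) $n^{1/4}\min_{i\in\boldsymbol j_*}|\beta_i|\to\infty$, with $\min\emptyset=\infty$.
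- **R3** (Zero coefficients) $T_i=o_p(n^{1/4})$, uniformly in $i\notin\boldsymbol j_*$.

Each corresponds to a step in Appendix A1 of SFY. That proof bounds a sum of $k$ remainders by $k\times O(n^{-1/2})$, and it applies A5, which is stated with no restriction on $x$, at the moving threshold. Condition R1 records this. The proof also applies A3 to all non-zero coefficients at once. This needs a fixed positive lower bound on their absolute values, which is stronger than R2. Finally, it deduces $P(|T_i|>d)\le d^{-2}$ for zero coefficients from Chebyshev's inequality. That deduction presupposes $\mathrm E[T_i^2]\le1$, which is stronger than R3.

**Theorem 3.1.** *Assume A0, A1, A2, A4 and A5, with R1–R3. Then, with probability $1-O(kn^{-1/2})$, the rule selects $\boldsymbol j_*$ and gives every selected coefficient its correct sign. In particular,*

$$
\lim_{n\to\infty}P(\hat{\boldsymbol j}=\boldsymbol j_*)=1.
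$$

### 3.1. Verification and Necessity of the Conditions

In the usual settings R3 adds nothing to the other assumptions.

**Proposition 3.2.** *Under A2, A5 and R1, condition R3 holds if one of the following holds uniformly in $i\notin\boldsymbol j_*$.*

*(a) $T_i=O_p(1)$; for example, $\mathrm E[T_i^2]$ is bounded or $T_i$ is asymptotically standard normal.*

*(b) A4 gives the exact order of the variance, so that $\sigma_i^2\ge c/n$ for some $c>0$.*

*(c) $\hat\sigma_i^2=(H^{-1})_{ii}$ for a positive definite matrix $H$ with $H_{ii}=O_p(n)$.*

The introduction of SFY names asymptotic normality as a requirement of the method, although A0–A5 omit it. Case (c) covers a nonsingular information matrix in a logistic or Cox model with covariates bounded by a constant $M$, since then $H_{ii}\le nM^2$.

On the other hand, none of the three conditions can simply be deleted.

**Proposition 3.3.** *For each of R1, R2 and R3, there is a sequence of generalized linear models, fitted by maximum likelihood, in which A0–A5 and the other two conditions hold but $P(\hat{\boldsymbol j}=\boldsymbol j_*)\to0$. When R1 is the omitted condition, A2–A5 are understood for each fixed $i$.*

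## 4. General Form of the Result

Let $\hat\theta_1,\dots,\hat\theta_k$ estimate the true parameters $\theta_1,\dots,\theta_k$ of an arbitrary model, and let $\theta_{01},\dots,\theta_{0k}$ be reference values. With $\sigma_i^2=\mathrm{Var}(\hat\theta_i)$ and its estimator $\hat\sigma_i^2$, define

$$
T_i=\frac{\hat\theta_i-\theta_{0i}}{\hat\sigma_i},\qquad
J_i=\mathrm{sign}(\theta_i-\theta_{0i}),\qquad
\hat J_i=\mathrm{sign}(T_i)\,\mathbf 1\{|T_i|>d\}.
$$

Write $\boldsymbol J$ and $\hat{\boldsymbol J}$ for the corresponding vectors. In the assumptions, replace $\beta_i$ by $\theta_i-\theta_{0i}$ and $\hat\beta_i$ by $\hat\theta_i-\theta_{0i}$.

**Theorem 4.1.** *Under A1, A2, A4 and A5, with R1–R3,*

$$
P(\hat{\boldsymbol J}\ne\boldsymbol J)=O(kn^{-1/2})\to0.
$$

This corresponds to Theorem 6.1 of SFY, with the rate found in their proof. Taking $\theta_i=\beta_i$ and $\theta_{0i}=0$ gives Theorem 3.1.

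## 5. Concluding Remarks

Under R1–R3, the consistency of the Wald-type KOO rule rests on a variance identity. Assumptions A2 and A4 and conditions R2 and R3 serve only to locate the means of the standardized estimators. The rate comes from their common variance and from A5. We have not considered the bootstrap results of SFY, or the verification of A2–A5 in particular models of growing dimension.

## Appendix: Proofs

### A.1 Proof of Consistency

We prove Theorem 4.1. All limits and order terms are uniform in $i$. Put

$$
Z_i=\frac{\hat\theta_i-\theta_{0i}}{d\,\sigma_i},\qquad\text{so that}\qquad \mathrm{Var}(Z_i)=n^{-1/2}.
$$

By A5, each fixed interval $I$ of the form $(-\infty,t)$, $[s,t)$ or $[s,\infty)$ satisfies

$$
P(T_i/d\notin I)=P(Z_i\notin I)+O(n^{-1/2}).\tag{1}
$$

According as $J_i=-1,0,1$, let $I_i=(-\infty,-1),\ [-1,1),\ [2,\infty)$. Then $T_i/d\in I_i$ implies $\hat J_i=J_i$.

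In these three cases $Z_i$ tends in probability to $-\infty$, $0$, $+\infty$, respectively. For $J_i=0$, this is R3 together with (1) for $I=[-\varepsilon,\varepsilon)$. Otherwise it follows from R2, because the numerator of $Z_i$ is $\theta_i-\theta_{0i}+O_p(n^{-1/2})$ by A2 and the denominator is $O(n^{-1/4})$ by A4.

Since $\mathrm{Var}(Z_i)\to0$, the difference $Z_i-\mathrm E[Z_i]$ tends to zero in probability, so the numbers $\mathrm E[Z_i]$ have the same limits as $Z_i$. For large $n$, therefore, $I_i$ contains every point within $1/2$ of $\mathrm E[Z_i]$. The union bound, (1) and Chebyshev's inequality give

$$
P(\hat{\boldsymbol J}\ne\boldsymbol J)
\le\sum_{i=1}^k\Big\{P\big(|Z_i-\mathrm E[Z_i]|\ge\tfrac12\big)+O(n^{-1/2})\Big\}
\le k\big\{4n^{-1/2}+O(n^{-1/2})\big\}.
$$

This tends to zero by A1. ∎

**Remark.** Keep the other hypotheses but drop R3, and put $\rho=\limsup_n\max_{i:J_i=0}|\mathrm E[Z_i]|$, with $\max\emptyset=0$. If $\rho<1$, the same proof works with $(1-\rho)/2$ in place of $1/2$. If $\rho>1$, then for some $\varepsilon>0$ there are indices with $J_i=0$ and $|\mathrm E[Z_i]|\ge1+2\varepsilon$ along a subsequence. Chebyshev's inequality and (1), with $I=[-1-\varepsilon,1+\varepsilon)$, give $P(\hat J_i=0)\to0$ along it, so consistency fails. Thus, under those hypotheses and apart from the boundary value $\rho=1$, the argument covers every case in which the conclusion is true.

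### A.2 Proof of Proposition 3.2

Case (a) is immediate. In case (b), A2 gives $Z_i=O_p(n^{-1/4})$ for $i\notin\boldsymbol j_*$, and (1) with $I=[-\varepsilon,\varepsilon)$ gives R3. In case (c), the Cauchy–Schwarz inequality gives $H_{ii}(H^{-1})_{ii}\ge1$. Hence $|T_i|\le|\hat\beta_i|H_{ii}^{1/2}=O_p(1)$ by A2. ∎

### A.3 Proof of Proposition 3.3

For the first two examples, take $\boldsymbol y\sim N(\mathbf X\boldsymbol\beta,\mathbf I_n)$ with known variance and $k=\lfloor n^{1/3}\rfloor$. Let the columns of $\mathbf X$ be orthogonal, the first being the intercept. Here $\hat\sigma_i=\sigma_i$, so A5 is exact. No coefficient will be zero, so R3 is vacuous.

**Omitting R1.** Let $\mathbf X'\mathbf X=\mathrm{diag}(n,\dots,n,1)$ and $\beta_i=1$ for all $i$. Then R2 holds, and A2–A4 hold for each fixed $i$. But $T_k\sim N(1,1)$, so $P(k\in\hat{\boldsymbol j})\to0$.

**Omitting R2.** Let $\mathbf X'\mathbf X=n\mathbf I_k$ and $\beta_i=2^{-i}$. Then A2–A5 hold uniformly. But $T_k\sim N(2^{-k}\sqrt n,1)$ and $2^{-k}\sqrt n\to0$, so again $P(k\in\hat{\boldsymbol j})\to0$.

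**Omitting R3.** The inverse Gaussian distribution $IG(\mu,\lambda)$ has density

$$
\Big(\frac{\lambda}{2\pi y^3}\Big)^{1/2}\exp\Big\{-\frac{\lambda(y-\mu)^2}{2\mu^2y}\Big\},\qquad y>0.
$$

We use the following facts from Tweedie (1957). If $Y\sim IG(\mu,\lambda)$, then $\mathrm E[Y]=\mu$ and $\mathrm E[1/Y]=1/\mu+1/\lambda$. The mean of $m$ independent copies of $Y$ is the MLE of $\mu$ and has distribution $IG(\mu,m\lambda)$.

Take independent responses with known $\lambda=1$, the logarithmic link, $k=3$ and $\boldsymbol\beta=(1,1,0)'$. Then A0, A1 and R2 hold. Use three groups of observations:

| Group $g$ | Size $n_g$ | Covariates | $\log\mu_g$ |
|---|---|---|---|
| 1 | $\lfloor (n-1)/2\rfloor$ | $(1,0,0)$ | $1$ |
| 2 | $n-1-n_1$ | $(1,1,0)$ | $2$ |
| 3 | $1$ | $(1,n,n^2)$ | $n+1$ |

The three covariate vectors are linearly independent, so the MLE fits each group mean $\bar y_g$ exactly. With $L_g=\log\bar y_g$, define

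$$
V_1=\hat\beta_1=L_1,\qquad V_2=\hat\beta_2=L_2-L_1,\qquad V_3=-n\hat\beta_3=L_2-L_1-\frac{L_3-L_1}{n}.
$$

The inequality $(\log u)^2\le u+u^{-1}-2$, applied at $u=\bar y_g/\mu_g$, gives

$$
\mathrm E[(L_g-\log\mu_g)^2]\le\mu_g/n_g=O(n^{-1}),\qquad g=1,2.
$$

Since $\mu_3\ge1$, the density of $\bar y_3$ is at most $2y^{-3/2}e^{-1/(2y)}$. Hence $\mathrm E[L_3^2]=O(1)$ and $P(\bar y_3>n)=O(n^{-1/2})$. It follows that

$$
\mathrm E[(V_i-1)^2]=O(n^{-1}),\qquad i=1,2,3.\tag{2}
$$

In particular $\mathrm E[(\hat\beta_i-\beta_i)^2]=O(n^{-1})$ for each $i$, which gives A2–A4.

Use the usual variance estimates from the inverse Fisher information. In the parameters $\log\mu_g$, the estimated covariance matrix is $\mathrm{diag}(\bar y_g/n_g)$. The estimated variance of each $V_i$ is therefore at most

$$
\bar y_1/n_1+\bar y_2/n_2+\bar y_3/n^2.\tag{3}
$$

Let $\mathcal E$ be the event that $\bar y_3\le n$ and $|V_i-1|\le1/2$ for $i=1,2,3$. Its probability is $1-O(n^{-1/2})$. On $\mathcal E$, both $\bar y_1=e^{V_1}$ and $\bar y_2=e^{V_1+V_2}$ are bounded, so (3) is $O(n^{-1})$. The exact variances of the $V_i$ are $O(n^{-1})$ by (2). Thus there is a constant $c>0$ such that, on $\mathcal E$,

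$$
T_1\ge c\sqrt n,\qquad T_2\ge c\sqrt n,\qquad T_3\le-c\sqrt n,
$$

and the same inequalities hold for $\hat\beta_i/\sigma_i$.

For $|x|<c\sqrt n$, the two events in A5 therefore agree on $\mathcal E$. So A5 holds uniformly in that range, and R1 is satisfied. Yet for large $n$ the third variable is selected on $\mathcal E$, although $\beta_3=0$. If A5 is required uniformly over all real $x$, take $\hat\sigma_i=\sigma_i$ instead. Then A5 is exact and the same failure occurs. ∎
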